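# Inverse Variance Weighting Creates Treatment Effects in Homogeneous Federated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sites fit the same inverse propensity-weighted logistic regression, and a server combines their coefficient vectors. Inverse variance weighting (IVW) with sandwich matrices is considered safe when the sites are homogeneous. We show that it can fail when the sites are identically distributed and all models are correct. For a rare outcome, we derive the bias of the IVW treatment coefficient, and the variance that IVW reports, when the number of covariates grows up to proportionally with the number of events. If the propensity score stays below one half, the bias is always protective. Inference is then valid exactly when the number of covariates is negligible relative to the square root of the number of events. Well beyond this threshold, the entire IVW confidence interval lies below the truth and below every site's estimate. Hessian weighting remains valid throughout. Our formula approximately reproduces unexplained errors in a published medical claims study.

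## 1 Introduction

When patient records cannot be pooled, each site can fit a regression and release its coefficients together with a matrix. Xiong et al. (2021) compare two ways to combine such releases for inverse propensity-weighted (IPW) logistic regression. IVW weights the coefficient vectors by their inverse covariance matrices, and Hessian weighting uses the Hessians. In their study of alpha blockers, the IVW treatment coefficient falls outside the interval between the two site coefficients. They attribute this to heterogeneity and note that the methods agree asymptotically for homogeneous sites.

Their Appendix B.5 contains numbers that heterogeneity cannot explain. Two subsamples of 10,000 patients are drawn by the *same* scheme. Relative to the combined-data estimate, the mean absolute error of the treatment log odds ratio is 0.03 for Hessian weighting and 0.75 for IVW. Without propensity weights, the error of IVW drops to 0.05.

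In this paper, we ask what IVW estimates when the sites are identical and the number of covariates is not small relative to the number of treated patients with the outcome. We make three contributions.

First, we give explicit formulas for the bias and reported variance of IVW, allowing an arbitrary propensity score with overlap. Second, we determine the sign of the bias, its largest possible size, and the number of covariates at which inference fails. Third, we show that Hessian weighting matches the combined-data estimator over the whole range.

The bias is large in ordinary designs. Suppose an ineffective drug is randomized to 5% of patients at two sites, and each site has twenty events per covariate. In our limit, IVW reports an odds ratio of 0.71.

Our work connects three literatures. In meta-analysis, IVW of coefficient vectors is supported by efficiency theory with a fixed number of shared parameters (Lin and Zeng, 2010; Gu and Chen, 2022). Hessian weighting was studied by Lin and Xi (2011). Chamberlain and Leamer (1976) describe how matrix-weighted averages can leave the range of their inputs.

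In econometrics, Altonji and Segal (1996) found that estimated weight matrices bias minimum distance estimators. Newey and Smith (2004) derived the second-order bias of GMM in fixed dimension, including a term that grows with the number of moments. Our mechanism is of this kind, and the leading term of our formula for few covariates is of their type. We obtain the full nonlinear bias in growing dimension, with a remainder bound and a sign.

In random matrix theory, the closest result is Lodhia (2019), who computes how the harmonic mean of Wishart matrices shrinks. In our problem the matrices are dependent on the vectors they weight, and both come from a nonlinear fit. We use leave-one-out arguments in the tradition of Silverstein and Bai (1995).

## 2 Model, Assumptions, and Preliminaries

### 2.1 Model Setup

There are $D\ge2$ sites. Each has $n$ independent patients $(X,W,Y)$ from the same law, with bounded covariates $X\in\mathbb R^p$, binary treatment $W$, and propensity score $e(x)$. The binary outcome is rare:
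$$\operatorname{logit}\mathrm{pr}(Y=1\mid X,W)=\alpha_0-\log n+\tau_0W+\beta_0^\top X .$$
The target is $\tau_0$. We call a patient with $Y=1$ an *event*.

A patient has weight $w=w_{(W)}(X)$, where
$$w_{(1)}(x)=\frac{g(x)}{e(x)},\qquad w_{(0)}(x)=\frac{g(x)}{1-e(x)} .$$
The choice $g=1$ gives ATE weighting, and $g=e$ gives ATT weighting. The propensity score is bounded away from 0 and 1.

Site $k$ fits the weighted logistic regression on $z=(1,W,X)$. It obtains the estimate $\hat\theta_k=(\hat\alpha_k,\hat\tau_k,\hat\beta_k)$, the negative Hessian $H_k$, and the sandwich
$$V_k=H_k^{-1}B_kH_k^{-1},\qquad B_k=\sum_i w_i^2(Y_i-\hat\mu_i)^2z_iz_i^\top ,$$
where $\hat\mu_i$ is the fitted probability.

### 2.2 The Rare-Outcome Limit

Define
$$\nu(dx)\propto g(x)e^{\beta_0^\top x}\,\mathbb P_X(dx),\qquad \pi_1=1-\pi_0=\frac{e^{\tau_0}}{1+e^{\tau_0}},\qquad m=e^{\alpha_0}(1+e^{\tau_0})\,\mathbb E\big[g(X)e^{\beta_0^\top X}\big].$$
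Here $m$ is the limiting expected total weight of the events at one site. Write $\langle u\rangle$ for the mean of $u(W,x)$ when $W\sim\mathrm{Bernoulli}(\pi_1)$ and $x\sim\nu$ are independent. Let $\psi(\beta)=\log\langle e^{\beta^\top x}\rangle$.

The next lemma is a weighted version of the known limit of imbalanced logistic regression (Owen, 2007; Fithian and Hastie, 2013).

**Lemma 1.** Fix $p$ and $m$, and let $n\to\infty$. The events at the sites converge to independent Poisson processes $\mathcal E_k$ satisfying
$$\mathbb E\sum_{i\in\mathcal E_k}u(W_i,x_i)=m\langle u/w\rangle .$$
After a common affine change of $(\alpha,\beta)$, the weighted log-likelihoods, up to additive constants, and the matrices $B_k$ converge to
$$L_k(\theta)=\sum_{i\in\mathcal E_k}w_i\theta^\top z_i-e^{\alpha+\psi(\beta)}(1+e^\tau),\qquad B_k=\sum_{i\in\mathcal E_k}w_i^2z_iz_i^\top. \tag{1}$$
Whenever $L_k$ has a nondegenerate maximum, $(\hat\theta_k,H_k,V_k)$ converges as well. The limit is unchanged if the propensity score is estimated uniformly consistently. It is also unchanged if the sandwich is corrected for parametric estimation of the propensity score.

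We work in model (1) from now on. Thus $n\to\infty$ first, and then $p,m\to\infty$.

**Assumption 1.** The quantities $D$, $\tau_0$, and $K<\infty$ are fixed, and the following hold.

1. The weights satisfy $1/K\le w\le K$.
2. After an invertible affine transformation, the coordinates of $x\sim\nu$ are independent, have mean zero and variance one, and are bounded by $K$.
3. We have $p\to\infty$ and $3p\le\underline m$, where $\underline m=m(\pi_0/\sup w_{(0)}+\pi_1/\sup w_{(1)})$.

We use the coordinates in part 2, which does not affect any treatment coefficient. Exponential tilting preserves independence, so part 2 allows prognostic, binary, and skewed covariates. No functional form is imposed on the propensity score. For a constant propensity score, part 3 asks for three expected events per covariate at each site.

Let $M$ be the expected number of treated events over all sites. Under Assumption 1, $M\asymp m$.

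## 3 Federated Estimators

### 3.1 Two Weighting Methods

Hessian weighting and IVW are
$$\hat\theta^{\rm hw}=\Big(\sum_kH_k\Big)^{-1}\sum_kH_k\hat\theta_k,\qquad \hat\theta^{\rm ivw}=\Big(\sum_kV_k^{-1}\Big)^{-1}\sum_kV_k^{-1}\hat\theta_k .$$
Their reported variances $\hat V^{\rm hw}_\tau$ and $\hat V^{\rm ivw}_\tau$ are the $(\tau,\tau)$ entries of
$$\Big(\sum_kH_k\Big)^{-1}\Big(\sum_kB_k\Big)\Big(\sum_kH_k\Big)^{-1}\quad\text{and}\quad\Big(\sum_kV_k^{-1}\Big)^{-1}.$$
The benchmark $\hat\tau^{\rm cb}$ is the treatment coefficient fitted on the combined data.

### 3.2 IVW Discounts Events by Their Leverage

An exact identity for two sites shows the mechanism. It needs no distributional assumption on the vectors involved.

**Proposition 1.** Let $u_1,\dots,u_N$ be fixed vectors with $B=\sum_iu_iu_i^\top$ invertible. Assign each to one of two sites by a fair coin. Let $S_k$ and $B_k$ be the sums of $u_i$ and $u_iu_i^\top$ at site $k$. Put $T=S_1-B_1B^{-1}(S_1-S_2)$, which is the IVW average of $S_1,S_2$ whenever $B_1,B_2$ are invertible. Then
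$$\mathbb E[2T]=\sum_i(1-h_i)u_i,\qquad h_i=u_i^\top B^{-1}u_i .$$

Pooling counts each score vector fully, whereas IVW removes a fraction equal to its leverage. When treatment is uncommon, treated events have large weights and hence large leverages. IVW therefore undercounts them, and the treatment appears protective. Section 4 makes this precise for the logistic fit, where the Hessians are also random.

## 4 Asymptotic Results

Let $\chi=W/\pi_1-(1-W)/\pi_0$ and $\sigma^2=\langle w\chi^2\rangle$. All proofs are in the Appendix.

### 4.1 Hessian Weighting

**Theorem 1.** Under Assumption 1, $\sqrt{Dm}\,(\hat\tau^{\rm cb}-\tau_0)/\sigma\xrightarrow{d}\mathcal N(0,1)$, and
$$\hat\tau^{\rm hw}=\hat\tau^{\rm cb}+O_p\big(\sqrt{\log p}/m\big),\qquad Dm\,\hat V_\tau^{\rm hw}=\sigma^2+o_p(1).$$
With probability tending to one, $\min_k\hat\tau_k<\hat\tau^{\rm hw}<\max_k\hat\tau_k$.

### 4.2 Inverse Variance Weighting

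Let $s>0$ be the unique solution of
$$Dm\,\langle h/w\rangle=(D-1)p,\qquad h=\frac{s^2w^2}{1+s^2w^2}. \tag{2}$$
Here $h$ is the leverage of an event of weight $w$. Equation (2) says that the leverages add up to the number of between-site contrasts of slopes. With $\mathrm i=\sqrt{-1}$, define
$$\varphi_a=\int\frac{\nu(dx)}{1+\mathrm i\,s\,w_{(a)}(x)}\quad(a=0,1),\qquad \varphi=\pi_0\varphi_0+\pi_1\varphi_1 .$$

**Theorem 2.** Under Assumption 1,
$$\hat\tau^{\rm ivw}=\hat\tau^{\rm cb}+\Delta+O_p\Big(\frac{\sqrt{p\log p}}{m}\Big),\qquad Dm\,\hat V_\tau^{\rm ivw}=\omega^2+o_p(1),$$
where
$$\Delta=\operatorname{Re}\frac{\varphi_1-\varphi_0}{\varphi},\qquad \omega^2=-\frac{1}{s\,\pi_0\pi_1}\operatorname{Im}\frac{\varphi_0\varphi_1}{\varphi}.$$

The remainder in the first expansion is $o_p(p/m)$. The covariate law and the confounding enter only through the distributions of the two weights.

### 4.3 Direction of the Bias and the Threshold for Valid Inference

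**Theorem 3.** Suppose Assumption 1 holds and $e(x)\le\bar e$ for a fixed $\bar e<1/2$. For ATE or ATT weighting,
$$-(1+e^{\tau_0})<\Delta<0,\qquad |\Delta|\asymp p/M .$$
For the IVW confidence interval at any fixed level, the following hold.

1. If $p^2/M\to0$, then $\hat\tau^{\rm ivw}=\hat\tau^{\rm cb}+o_p(m^{-1/2})$, and the coverage tends to the nominal level.
2. If $p^2\asymp M$, then
$$\frac{\hat\tau^{\rm ivw}-\tau_0}{(\hat V_\tau^{\rm ivw})^{1/2}}-\frac{\sqrt{Dm}\,\Delta}{\sigma}\xrightarrow{d}\mathcal N(0,1).$$
The shift is bounded away from zero, so the interval undercovers.
3. If $p^2/M\to\infty$, then with probability tending to one the whole interval lies below $\tau_0$ and below $\min_k\hat\tau_k$.

An IVW coefficient outside the range of the site coefficients is therefore not, by itself, evidence of heterogeneity. In case 3, it is the typical outcome for identical sites.

**Corollary 1 (Randomized Treatment).** Suppose the propensity score is a constant $e$. Put $\rho=e/(1-e)$, $a=\pi_0+\pi_1\rho$, and $\gamma=(D-1)p/M$. Let $t>0$ solve
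$$\frac{t}{1+t}+\frac{\pi_0}{\pi_1}\,\frac{\rho t}{1+\rho^2t}=\gamma .$$
Then
$$\Delta=-\frac{a(1-\rho)t}{1+a^2t},\qquad \frac{\omega^2}{\sigma^2}=\frac1{1+a^2t}.$$
As $e\to0$ with $\gamma$ fixed, $\Delta\to-\pi_0\gamma/(1-\gamma+\pi_0^2\gamma)$ if $\gamma<1$, and $\Delta\to-1/\pi_0$ if $\gamma\ge1$.

Since $1/\pi_0=1+\exp(\tau_0)$, the lower bound in Theorem 3 is sharp. For an ineffective treatment, the reported log odds ratio can approach $-2$. The example in the Introduction has $\tau_0=0$, $e=0.05$, and $\gamma=1/2$, which give $\Delta\approx-0.34$.

**Remark 1.** Unweighted logistic regression with a constant propensity score has the limit (1) with $w\equiv1$, after shifting $\tau$ by $\log\rho$. Then $\varphi_0=\varphi_1$ and $\Delta=0$. This agrees with the small errors that Xiong et al. report without propensity weights.

**Remark 2.** Scalar IVW of the treatment coefficients alone, as used by Koenecke et al. (2020), does not have this bias. Its weights are $1/D+O_p(m^{-1/2})$, so it equals $\hat\tau^{\rm cb}+O_p(1/m)$.

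## 5 Comparison with Published Results on Medical Claims Data

We compare Corollary 1 with the identical-scheme design in Appendix B.5 of Xiong et al. (2021), and with their three designs that vary $D$. The latter have some heterogeneity in age.

We take $p=20$, counting three age terms, eleven health variables, and six year indicators, and we take $\tau_0=-0.25$. We *assume* a constant propensity score of 0.05. We recover $M$ by equating their variance for the unweighted combined-data estimator to $(1+\rho\exp(\tau_0))/M$.

| Sites × patients | Implied $M$ | Predicted $\lvert\Delta\rvert$ | Reported error, IVW | Reported error, Hessian |
|---|---|---|---|---|
| 2 × 10,000 | 20 | 0.86 | 0.75 | 0.03 |
| 2 × 15,000 | 30 | 0.50 | 0.60 | 0.02 |
| 3 × 15,000 | 46 | 0.74 | 0.88 | 0.02 |
| 4 × 15,000 | 59 | 0.88 | 0.98 | 0.03 |

The formula captures the size of the errors and their growth with the number of sites. It also predicts that IVW understates the variance by 31–55%. The reported variance errors are larger, at 56–74%.

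This comparison is only illustrative. The real covariates are dependent, the event counts are small, and the published errors are absolute values, so they do not reveal the sign.

## 6 Conclusion

With identical sites and correct models, sandwich-based IVW of IPW logistic regressions can create a treatment effect. For an uncommon treatment, the relevant diagnostic is $(D-1)p$ divided by the number of treated events. Hessian weighting and scalar IVW avoid the bias.

Our proofs cover rare outcomes, equal sites, and covariates that are independent after an affine transformation. The exact bias for common outcomes, unequal sites, and general dependence remains open.

## Appendix A Proofs

Constants $c,C>0$ do not depend on $p$ or $m$. Norms are Euclidean or operator norms unless marked otherwise. Superscripts $\alpha,\tau,\beta$ select components, and $\mathbf e_\tau$ is the unit vector for $\tau$. Put
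$$\varepsilon=\sqrt{p/m},\qquad \eta=\sqrt{\log p/m}.$$
Then $\varepsilon=O(1)$ and, eventually, $m^{-1/2}\le\eta$.

### A.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* The number of events at a site is binomial with mean tending to $m\langle1/w\rangle$. Their common law converges in total variation to the law proportional to $\pi_W\nu(dx)/w$. Hence the events can be coupled to equal $\mathcal E_k$ with probability tending to one.

Write the fitted linear predictor as $l_i-\log n$, where $l_i=\tilde\alpha+\tau W_i+\tilde\beta^\top X_i$. Up to a constant, the log-likelihood is
$$\sum_{Y_i=1}w_il_i-\sum_{i=1}^nw_i\log(1+e^{l_i}/n).$$
For both arms, $\mathbb E[w\mathbf 1\{W=a\}\mid X]=g(X)$. By the uniform law of large numbers, the second sum therefore converges locally uniformly, with two derivatives, to $e^{\tilde\alpha}(1+e^\tau)\mathbb E[g(X)e^{\tilde\beta^\top X}]$. Setting $\beta=\tilde\beta-\beta_0$ and shifting the intercept gives $L_k$. Concavity gives convergence of the maximizers.

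Fitted probabilities are $O(1/n)$ on compact parameter sets. Non-events thus contribute $O(1/n)$ to $B_k$, and each event's residual tends to one. Uniformly consistent weights change none of these limits.

Finally, the correction for parametric propensity estimation consists of terms $C_1V_eC_2^\top$. Here $V_e=O_p(1/n)$ is the covariance of the propensity parameters, and $\|C_j\|\le C\sum_i|Y_i-\hat\mu_i|=O_p(1)$. The correction vanishes. ∎

*Proof of Proposition 1.* Let $\epsilon_i=\pm1$ record the sites. Then
$$2T=S_1+S_2-(B_1-B_2)B^{-1}(S_1-S_2)=\sum_iu_i-\sum_{i,j}\epsilon_i\epsilon_j\,u_iu_i^\top B^{-1}u_j .$$
In the double sum, only the terms with $i=j$ have nonzero mean. ∎

### A.2 The Local Fits

For a uniformly bounded deterministic function $u(W,x)$, the Poisson mean and variance formulas give
$$\frac1m\sum_{\mathcal E_k}w_iu_i=\langle u\rangle+O_p(m^{-1/2}),\qquad \frac1m\sum_{\mathcal E_k}w_iu_iz_i=\langle uz\rangle+O_p(\varepsilon). \tag{3}$$

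The left side of (2) increases from $0$ to $Dm\langle1/w\rangle\ge3Dp$, so $s$ exists and is unique. At the solution, the mean of $h$ under the law of an event is at most $1/3$. Hence $s$ is bounded, $h\asymp s^2$, and $s\asymp\varepsilon$.

Let $N$ be the total number of events. Given $N$, the events $(k_i,W_i,x_i)$ are i.i.d. The site label $k_i$ is uniform and independent of $(W_i,x_i)$, and $x_i$ has density at most $C$ with respect to $\nu$. To prove $O_p$ bounds, we may condition on $N$ with $|N-\mathbb EN|\le L\sqrt m$ for an arbitrary fixed $L$.

**Lemma 2.** Conditional on such an $N$, with probability at least $1-Ce^{-cm}$,
$$cmI\preceq\sum_{\mathcal E_k}z_iz_i^\top\preceq CmI\quad\text{for all }k .$$

*Proof.* The variables $t^\top z_i$ are sub-Gaussian uniformly over unit vectors $t$, and $p,N\le Cm$. Bernstein's inequality and a net of the sphere give the upper bound.

For the lower bound, we use the following case of Theorem 3.1 of Litvak et al. (2005). An $\ell\times\lfloor0.8\ell\rfloor$ matrix with independent, symmetric, uniformly bounded entries of variance at least one has smallest singular value at least $c\sqrt\ell$, with probability at least $1-Ce^{-c\ell}$. Deleting columns preserves the bound.

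Mark each event independently with probability $w/\sup w_{(W)}$. For a marked event, $W$ and the coordinates of $x\sim\nu$ are independent, and $\operatorname{Var}(W)\ge c$. Except with exponentially small probability, each site has at least $0.9\underline m$ marked events.

Pair these events to form $\ell=\lfloor0.45\underline m\rfloor$ differences of $(W,x)$. After rescaling, the entries satisfy the cited hypotheses, and eventually $p+1\le0.8\ell$. Thus
$$\sum_{\mathcal E_k}(t^\top z_i)^2\ge cm\|(t^\tau,t^\beta)\|^2 .$$
The upper bound also gives $\sum_{\mathcal E_k}(t^\top z_i)^2\ge cm(t^\alpha)^2-Cm\|(t^\tau,t^\beta)\|^2$. A convex combination of the two inequalities completes the proof. ∎

Let $G_{ak}$ be the total weight of the events with $W=a$ at site $k$. Put
$$G_k=G_{0k}+G_{1k},\qquad P_k=G_{1k}/G_k,\qquad \xi_k=G_k^{-1}\sum_{\mathcal E_k}w_ix_i .$$
By (3), $G_{ak}/m=\pi_a+O_p(m^{-1/2})$ and $\|\xi_k\|=O_p(\varepsilon)$. The score equations of (1) are
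$$\hat\tau_k=\log(G_{1k}/G_{0k}),\qquad \nabla\psi(\hat\beta_k)=\xi_k,\qquad \hat\alpha_k=\log G_{0k}-\psi(\hat\beta_k).$$
Likewise, $\hat\tau^{\rm cb}=\log(\sum_kG_{1k}/\sum_kG_{0k})$. Expanding the logarithms gives
$$\hat\tau_k=\tau_0+\frac1m\sum_{\mathcal E_k}w_i\chi_i+O_p(1/m),\qquad \hat\tau^{\rm cb}=\frac1D\sum_k\hat\tau_k+O_p(1/m). \tag{4}$$

Bernstein's inequality gives $\|\xi_k\|_\infty=O_p(\eta)$. By independence, $\psi(\beta)=\sum_j\psi_j(\beta_j)$, with $\psi_j'(0)=0$, $\psi_j''(0)=1$, and $|\psi_j'''|\le C$. So $\hat\beta_k$ exists with probability tending to one. With $\Psi_k=\nabla^2\psi(\hat\beta_k)$, coordinatewise Taylor expansion gives
$$\|\Psi_k-I\|=O_p(\eta),\qquad \hat\beta_k=\xi_k+O_p(\eta\varepsilon),\qquad \xi_k^\top\hat\beta_k-\psi(\hat\beta_k)=\tfrac12\|\xi_k\|^2+O_p(\eta). \tag{5}$$

The vectors $G_k\xi_k$ are independent centered Poisson sums with covariance $\Sigma=m\langle wxx^\top\rangle\preceq KmI$. Their squared norms have variance $2\|\Sigma\|_F^2+m\langle w^3\|x\|^4\rangle=O(m^2p)$. Their pairwise inner products have variance $\|\Sigma\|_F^2=O(m^2p)$. Therefore
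$$\xi_j^\top\xi_k=\mathbf 1\{j=k\}\frac{\operatorname{tr}\Sigma}{m^2}+O_p(m^{-1/2}),\qquad \hat\alpha_k+\xi_k^\top\hat\beta_k=\log(m\pi_0)+\frac{\operatorname{tr}\Sigma}{2m^2}+O_p(\eta). \tag{6}$$

Differentiating (1) twice yields
$$t^\top H_kt=G_k\Big[(t^\alpha+P_kt^\tau+\xi_k^\top t^\beta)^2+P_k(1-P_k)(t^\tau)^2+t^{\beta\top}\Psi_kt^\beta\Big]. \tag{7}$$
By (5), (7), and Lemma 2, the matrices $H_k/m$, $B_k/m$, $mV_k$, and their inverses are all $O_p(1)$.

For $i\in\mathcal E_k$, let $\phi_i=mH_k^{-1}w_iz_i$. Solving this linear system with (7) gives
$$\phi_i^\tau=mw_i\Big(\frac{W_i}{G_{1k}}-\frac{1-W_i}{G_{0k}}\Big),\qquad \phi_i^\beta=\frac{mw_i}{G_k}\Psi_k^{-1}(x_i-\xi_k),\qquad \phi_i^\alpha=\frac{mw_i(1-W_i)}{G_{0k}}-\xi_k^\top\phi_i^\beta. \tag{8}$$
Then $V_k=m^{-2}\sum_{\mathcal E_k}\phi_i\phi_i^\top$, and $\phi_i^\tau=w_i\chi_i+O_p(m^{-1/2})$ uniformly in $i$.

Finally, let $H_*=\langle zz^\top\rangle$ and $t_*=H_*^{-1}\mathbf e_\tau=(-1/\pi_0,\,1/(\pi_0\pi_1),\,0)$. Note that $z^\top t_*=\chi$.

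### A.3 Proof of Theorem 1

By (4) and the central limit theorem, the variables $\sqrt m(\hat\tau_k-\tau_0)/\sigma$ converge to independent standard normals. This proves the first claim.

The estimator $\hat\theta^{\rm hw}$ minimizes the sum over $k$ of (7), evaluated at $t=\theta-\hat\theta_k$. Write the first of the three terms as $G_k\delta_k^2$, where
$$\delta_k=\alpha-\hat\alpha_k+P_k(\tau-\hat\tau_k)+\xi_k^\top(\beta-\hat\beta_k).$$
By (5), the sum of the third terms is minimized at $\tilde\beta=D^{-1}\sum_j\xi_j+O_p(\eta)$. By (6), some $\tilde\alpha$ makes every $\delta_k=O_p(\eta)$ at $(\tilde\alpha,\tau_0,\tilde\beta)$. Comparing objective values shows that $\delta_k=O_p(\eta)$ at $\hat\theta^{\rm hw}$ too.

The first-order conditions for $\alpha$ and $\tau$ now give
$$\sum_kG_kP_k(1-P_k)(\hat\tau^{\rm hw}-\hat\tau_k)=-\sum_kG_k(P_k-\pi_1)\delta_k=O_p(\sqrt m\,\eta).$$
The normalized weights on the left are $1/D+O_p(m^{-1/2})$. Hence $\hat\tau^{\rm hw}=D^{-1}\sum_k\hat\tau_k+O_p(\eta/\sqrt m)$. Together with (4) and the joint normal limit, this proves the expansion and the claim about the range.

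By (7), $H_kt_*/m=\mathbf e_\tau+O_p(m^{-1/2})$, so $Dm(\sum_kH_k)^{-1}\mathbf e_\tau=t_*+O_p(m^{-1/2})$. By (3), $t_*^\top B_kt_*/m=\sigma^2+o_p(1)$. This proves the variance claim. ∎

### A.4 Two Lemmas for IVW

For vectors $\theta_1,\dots,\theta_D$, write $\mathcal I(\theta_\cdot)=(\sum_kV_k^{-1})^{-1}\sum_kV_k^{-1}\theta_k$. This average is unchanged if we add $V_k\mu_k$ to $\theta_k$, provided $\sum_k\mu_k=0$. We will choose such additions so that the sites nearly agree. The next lemma controls the remaining disagreement.

**Lemma 3.** For arbitrary random vectors $\theta_k$,
$$\mathcal I(\theta_\cdot)^\tau=\frac1D\sum_k\theta_k^\tau+O_p(\varepsilon)\max_{j,k}\|\theta_j-\theta_k\| .$$

*Proof.* Let $\mu_k=V_k^{-1}(\mathcal I(\theta_\cdot)-\theta_k)$. These vectors sum to zero and have norm $O_p(m)\max_{j,k}\|\theta_j-\theta_k\|$. Hence
$$\mathcal I(\theta_\cdot)^\tau-\frac1D\sum_k\theta_k^\tau=\frac1D\sum_k\mu_k^\top(V_k-V_1)\mathbf e_\tau .$$
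By (5) and (7), $H_k/m=H_*+O_p(\varepsilon)$. By (3), $B_kt_*/m=\langle w\chi z\rangle+O_p(\varepsilon)$. Thus $mV_k\mathbf e_\tau=H_*^{-1}\langle w\chi z\rangle+O_p(\varepsilon)$ for every $k$, which proves the lemma. ∎

The additions come from a ridge regression on between-site contrasts.

**Lemma 4.** Let $u,v$ be uniformly bounded deterministic functions of $(W,x)$. Let $b=(b_1,\dots,b_D)$ minimize
$$\sum_k\sum_{i\in\mathcal E_k}(v_i-w_ix_i^\top b_k)^2+\|b\|^2\quad\text{subject to}\quad\sum_kb_k=0 .$$
Put $f_i=w_ix_i^\top b_{k_i}$, $y_k=m^{-1}\sum_{\mathcal E_k}w_i(v_i-f_i)x_i$, and $\bar y=D^{-1}\sum_ky_k$. Then:

(a) $\|b\|=O_p(\varepsilon)$.

(b) $m^{-1}\sum_{\mathcal E_k}u_if_i=\langle uvh/w\rangle+O_p(m^{-1/2})$. For the average over $k$, the error is $O_p(\sqrt p/m)$.

(c) $y_k=\bar y+b_k/m$, $\|\bar y\|=O_p(1)$, and $(\xi_j-\xi_k)^\top\bar y=O_p(m^{-1/2})$.

*Proof.* Condition on $N$ as above. Work in the space $\{b:\sum_kb_k=0\}$, of dimension $(D-1)p$. Let $J_k$ be the adjoint of $b\mapsto b_k$, so that $\|J_k\|\le1$ and $\sum_kJ_k=0$. Define
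$$a_i=w_iJ_{k_i}x_i,\qquad R=\Big(I+\sum_ia_ia_i^\top\Big)^{-1},\qquad b_u=R\sum_iu_ia_i .$$
Then $b=b_v$, $f_i=a_i^\top b$, and $\mathbb E[a_i\mid W_i,x_i]=0$.

Fix an event $i$, and let a prime denote its deletion. With $Q=a_i^\top R'a_i$, the Sherman–Morrison formula gives
$$R=R'-\frac{R'a_ia_i^\top R'}{1+Q},\qquad b-b'=R'a_i(v_i-f_i),\qquad f_i=\frac{Qv_i+a_i^\top b'}{1+Q}. \tag{9}$$

By Lemma 2, $\|R\|,\|R'\|\le C/m$ outside a set of exponentially small probability. On that set, all quantities below are polynomially bounded in $m$, because $\|R\|,\|R'\|\le1$. We therefore omit it from moment bounds.

We use the Efron–Stein inequality in the form $\operatorname{Var}F\le N\,\mathbb E(F-F')^2$ for symmetric statistics $F$. We also use, for fixed $t$ and $A$,
$$\|t^\top x_i\|_{L^4}\le C\|t\|,\qquad \|x_i^\top Ax_i-\operatorname{tr}A\|_{L^2}\le C\|A\|_F . \tag{10}$$
These bounds hold under $\nu$ by independence. They transfer to $x_i$ because its density is bounded.

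*Part (a).* The vectors $v_ia_i$ are independent and centered, with norm at most $C\sqrt p$. Hence $\|b\|_{L^4}\le C\sqrt{mp}/m=C\varepsilon$. The same bound holds for $b_u$ and for the primed versions.

*The leverages.* Deleting an event changes $\operatorname{tr}(J_k^\top RJ_k)$ by at most $\|R'a_i\|^2\le Cp/m^2$. Its variance is therefore $O(p^2/m^3)$. Its mean $q=O(p/m)$ does not depend on $k$, by symmetry. Since $\|J_k^\top R'J_k\|_F\le C\sqrt p/m$, (10) gives $\|Q-qw_i^2\|_{L^2}=O(\sqrt p/m)$.

Next,
$$N\,\mathbb E\frac{Q}{1+Q}=\mathbb E\sum_ja_j^\top Ra_j=(D-1)p-\mathbb E\operatorname{tr}R=(D-1)p+O(1).$$
For any function $F(W,x)$, we have $N\,\mathbb EF(W_i,x_i)=(1+O(m^{-1/2}))\,Dm\langle F/w\rangle$. Consequently,
$$Dm\Big\langle\frac{qw}{1+qw^2}\Big\rangle=(D-1)p+O(\sqrt p).$$
The left side has derivative at least $cm$ in $q$ on bounded intervals. Comparison with (2) gives $q=s^2+O(\sqrt p/m)$, so
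$$\|Q-s^2w_i^2\|_{L^2}=O(\sqrt p/m). \tag{11}$$

*Part (b).* Let $F=\sum_ju_jf_j$. In the formula for $f_i$ in (9), replace $Q$ by $s^2w_i^2$. By (11), this changes $\mathbb E[u_if_i]$ by $O(\sqrt p/m)$. The term containing $a_i^\top b'$ then has mean zero. Thus
$$\mathbb EF=Dm\langle uvh/w\rangle+O(\sqrt p),$$
and each site contributes equally to this mean. By (9),
$$F-F'=\frac{u_iv_iQ+u_i\,a_i^\top b_v'+v_i\,a_i^\top b_u'-(a_i^\top b_u')(a_i^\top b_v')}{1+Q}.$$
This has $L^2$ norm $O(\varepsilon)$, so $\operatorname{Var}F=O(p)$. That proves the claim for the average.

For a single site, replace $u_j$ by $u_j\mathbf 1\{k_j=k\}$. Lemma 2 still gives $\|b_u'\|\le C$. The same identity then gives variance $O(m)$.

*Part (c).* The normal equations $\sum_ia_i(v_i-f_i)=b$ say that $m(y_k-\bar y)=b_k$. Put $S=G_k\xi_k$ and $U=Dm\bar y$. Lemma 2 and $\|v-f\|\le\|v\|$ bound the norms of $S,U,S',U'$ by $Cm$. By (9),
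$$S-S'=\mathbf 1\{k_i=k\}w_ix_i,\qquad U-U'=w_i(v_i-f_i)\Big(I-\sum_{j\ne i}w_jx_ja_j^\top R'J_{k_i}\Big)x_i .$$
The matrix in parentheses has norm at most $C$ and is independent of $(W_i,x_i)$. Also, $\|v_i-f_i\|_{L^4}\le C$.

By (10), the terms $(S-S')^\top U'$ and $S'^\top(U-U')$ are $O(m)$ in $L^2$. The term $(S-S')^\top(U-U')$ is $O(p)$ in $L^2$. Hence $\operatorname{Var}(S^\top U)=O(m^3)$. The mean of $S^\top U$ is $O(m^2)$ and does not depend on $k$. Dividing by $DmG_k$ proves the last claim. ∎

### A.5 Proof of Theorem 2

Define $T_k(r)=m^{-1}\sum_{\mathcal E_k}\phi_ir_i$. This map has operator norm $\|V_k\|^{1/2}=O_p(m^{-1/2})$, and (8) gives $T_k(1)=(1,0,0)$.

We treat the estimate and the variance together by applying $\mathcal I$ to
$$\theta_k=\iota\hat\theta_k+T_k(v^*),\qquad (\iota,v^*)=(1,0)\ \text{ or }\ (0,w\chi).$$
The first choice gives $\mathcal I(\theta_\cdot)^\tau=\hat\tau^{\rm ivw}$. For the second, $\theta_k=mV_k\mathbf e_\tau+O_p(m^{-1/2})$, so $\mathcal I(\theta_\cdot)^\tau=Dm\hat V_\tau^{\rm ivw}+O_p(m^{-1/2})$.

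**Step 1: choice of $v$.** We find a bounded function $v=v^*+\lambda_0+\lambda_1w$, with constants $\lambda_0,\lambda_1$, such that
$$\langle v(1-h)\rangle=\iota,\qquad \langle vh/w\rangle=\lambda_1. \tag{12}$$
Let $\zeta=1/(1+\mathrm isw)=(1-h)(1-\mathrm isw)$. We use the identities
$$\langle\zeta\rangle=\varphi,\qquad \langle\chi\zeta\rangle=\varphi_1-\varphi_0,\qquad sw\zeta=\mathrm i(\zeta-1),\qquad h/w=s^2w(1-h).$$
We also have $\langle\chi\rangle=0$ and $|\varphi|\ge\langle1-h\rangle\ge c$.

For $\iota=1$, define $v$ by $v(1-h)=\operatorname{Re}(\zeta/\varphi)$. Then $\lambda_0=\operatorname{Re}(1/\varphi)$ and $\lambda_1=s\operatorname{Im}(1/\varphi)$. The first equation in (12) is immediate, and
$$\langle vh/w\rangle=s\operatorname{Re}\frac{\mathrm i(\varphi-1)}{\varphi}=\lambda_1,\qquad \langle\chi v(1-h)\rangle=\Delta .$$

For $\iota=0$, let $\kappa=(\varphi_1-\varphi_0)/\varphi=O(s)$. Define $v$ by $v(1-h)=-s^{-1}\operatorname{Im}[(\chi-\kappa)\zeta]$. Then $\lambda_0=s^{-1}\operatorname{Im}\kappa$ and $\lambda_1=-\operatorname{Re}\kappa$. Since $\langle(\chi-\kappa)\zeta\rangle=0$, the first equation in (12) holds, and $\langle vh/w\rangle=-\operatorname{Im}(\mathrm i\kappa)=\lambda_1$. Moreover,
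$$\langle\chi v(1-h)\rangle=-\frac1s\operatorname{Im}\Big[\frac{\varphi_1}{\pi_1}+\frac{\varphi_0}{\pi_0}-\frac{(\varphi_1-\varphi_0)^2}{\varphi}\Big]=\omega^2 .$$

**Step 2: the corrected sites agree.** Apply Lemma 4 with this $v$, and set
$$\theta_k^\circ=\theta_k-mV_k(0,0,b_k).$$
Because $\sum_kb_k=0$, we have $\mathcal I(\theta^\circ_\cdot)=\mathcal I(\theta_\cdot)$. The added vector is $T_k$ applied to $(-b_k^\top\phi_i^\beta)_i$. By (5), (8), and Lemmas 2 and 4(a),
$$\theta_k^\circ=\theta_k+T_k(-f+\ell_kw)+O_p(\eta\varepsilon),\qquad \ell_k=\xi_k^\top b_k=\frac1{G_k}\sum_{\mathcal E_k}f_i . \tag{13}$$
Lemma 4(b) and (12) give $\ell_k=\lambda_1+O_p(m^{-1/2})$. Therefore
$$\theta_k^\circ=\iota\hat\theta_k-(\lambda_0,0,0)+T_k(v-f)+O_p(\eta).$$

By (3) and Lemma 4(b), every bounded $u$ satisfies
$$\frac1m\sum_{\mathcal E_k}w_iu_i(v_i-f_i)=\langle uv(1-h)\rangle+O_p(m^{-1/2}).$$
Combining this with (5), (8), (12), and Lemma 4(c) gives $T_k(v-f)^\beta=\bar y-\iota\hat\beta_k+O_p(\eta)$. The three components are therefore
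$$\begin{aligned}
\theta_k^{\circ\tau}&=\iota\hat\tau_k+\langle\chi v(1-h)\rangle+O_p(\eta),\\
\theta_k^{\circ\beta}&=\bar y+O_p(\eta),\\
\theta_k^{\circ\alpha}&=\iota(\hat\alpha_k+\xi_k^\top\hat\beta_k)-\xi_k^\top\bar y-\lambda_0+\langle(1-W)v(1-h)\rangle/\pi_0+O_p(\eta).
\end{aligned}$$
By (4), (6), and Lemma 4(c), $\max_{j,k}\|\theta_j^\circ-\theta_k^\circ\|=O_p(\eta)$. Lemma 3 now gives
$$\mathcal I(\theta_\cdot)^\tau=\frac1D\sum_k\theta_k^{\circ\tau}+O_p(\eta\varepsilon). \tag{14}$$
For $\iota=0$, this proves $Dm\hat V_\tau^{\rm ivw}=\omega^2+O_p(\eta)$.

**Step 3: the bias.** For $\iota=1$, we evaluate the average in (14) more precisely. At site $k$, we have $\|-f+\ell_kw\|=O_p(\sqrt m\,\varepsilon)$ and $\ell_k=O_p(\varepsilon^2)$.

In (13), replace $\phi_i^\tau$ by $w_i\chi_i$, the sum $m^{-1}\sum_{\mathcal E_k}w_i^2\chi_i$ by $\langle w\chi\rangle$, and $G_k$ by $m$. Each replacement costs $O_p(\varepsilon/\sqrt m)$. Thus
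$$\theta_k^{\circ\tau}=\hat\tau_k+\frac1m\sum_{\mathcal E_k}\big(\langle w\chi\rangle-w_i\chi_i\big)f_i+O_p(\eta\varepsilon).$$
By Lemma 4(b) and (12), the middle term has average
$$\lambda_1\langle w\chi\rangle-\langle\chi vh\rangle+O_p(\sqrt p/m)=\langle\chi v(1-h)\rangle+O_p(\sqrt p/m).$$
The leading term is $\Delta$. Since $\eta\varepsilon=\sqrt{p\log p}/m$, equations (4) and (14) complete the proof. ∎

### A.6 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Under either weighting, $e(x)\le\bar e<1/2$ gives fixed numbers $u_0<u_1$ with $w_{(0)}\le u_0$ and $w_{(1)}\ge u_1$.

Write $\zeta(u)=1/(1+\mathrm isu)$. For $0<u\le u'$,
$$\operatorname{Re}\big[\zeta(u)\overline{\zeta(u')}\big]=|\zeta(u')|^2\,\frac{1+s^2uu'}{1+s^2u^2}\ge|\zeta(u')|^2 .$$
Average this over $u=w_{(0)}(x)$ and $u'=w_{(1)}(x')$, with $x,x'\sim\nu$ independent. Jensen's inequality gives $\operatorname{Re}(\varphi_0\bar\varphi_1)\ge|\varphi_1|^2$. Since $\varphi=\varphi_1+\pi_0(\varphi_0-\varphi_1)$,
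$$|\varphi|^2\Delta=-\operatorname{Re}\big[(\varphi_0-\varphi_1)\bar\varphi_1\big]-\pi_0|\varphi_0-\varphi_1|^2\le-\pi_0|\varphi_0-\varphi_1|^2 .$$

The moduli of $\varphi_0,\varphi_1$ are bounded below, and their arguments differ by at least $\arctan(su_1)-\arctan(su_0)\ge cs$. Hence $\Delta\le-cs^2$. The expansion $\varphi_a=1-\mathrm is\int w_{(a)}\,d\nu+O(s^2)$ gives $\Delta=O(s^2)$ and $\omega^2=\sigma^2+O(s)$. Thus $|\Delta|\asymp s^2\asymp p/M$.

Also, $\pi_0\Delta=\operatorname{Re}(\varphi_1/\varphi)-1>-1$, because $\varphi_1$ and $\varphi$ lie in the same open quadrant. This is the lower bound.

By Theorem 2, $\hat\tau^{\rm ivw}-\hat\tau^{\rm cb}=\Delta(1+o_p(1))$, where $-\sqrt m\,\Delta\asymp p/\sqrt M$. In cases 1 and 2, $s\to0$ and $\omega^2/\sigma^2\to1$, so the claims follow from Theorem 1. In case 3, $\sqrt m(\hat\tau^{\rm ivw}-\tau_0)\to-\infty$ in probability. The interval's width and all the site errors are $O_p(m^{-1/2})$, which proves the claim. ∎

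*Proof of Corollary 1.* Put $t=s^2w_{(1)}^2$. Since $w_{(0)}=\rho w_{(1)}$ and $M=Dm\pi_1/w_{(1)}$, equation (2) becomes the stated equation for $t$. Moreover,
$$\frac{\varphi}{\varphi_0\varphi_1}=1+\mathrm ia\sqrt t,\qquad \frac{\varphi_1-\varphi_0}{\varphi_0\varphi_1}=-\mathrm i(1-\rho)\sqrt t,\qquad \sigma^2=\frac{a\,w_{(1)}}{\pi_0\pi_1}.$$
Substitution in Theorem 2 gives both formulas. As $\rho\to0$, we have $a\to\pi_0$. The solution $t$ tends to $\gamma/(1-\gamma)$ if $\gamma<1$ and to infinity otherwise. ∎
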